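\documentclass[11pt]{amsart}
\usepackage{times}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{a4wide}

\title[Limits of semidefinite programming for list decoding]{Limits of semidefinite programming bounds\\ for list decoding of binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{defi}{Definition}[section]
\newtheorem{definition}[defi]{Definition}
\newtheorem{proposition}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{corollary}[defi]{Corollary}
\newtheorem{remark}[defi]{Remark}
\newtheorem{lemma}[defi]{Lemma}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\E}{{\mathsf{E}}}
\newcommand{\Et}{{\widetilde{\mathsf{E}}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
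\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\SDP}{\operatorname{SDP}}

\begin{document}

\begin{abstract}
We consider binary codes that are list decodable from a fixed fraction of
errors, or of erasures, and whose rate is $\gamma$ below capacity. We show
that the Lasserre hierarchy of semidefinite programs cannot exclude such
codes with lists of size $O(\log^3(1/\gamma))$, even at a level that is
exponential in the length (with a small exponent depending on $\gamma$).
Random codes need lists of size about $1/\gamma$. Thus no subexponential
level of the hierarchy proves that this size, or any power of $1/\gamma$, is
necessary. We construct feasible solutions of the programs, not codes.
\end{abstract}

\maketitle

\section{Introduction}

Let $H_n:=\F_2^n$. The {\em radius} $r(x_1,\dots,x_k)$ of $k$ words of $H_n$
is the least radius of a Hamming ball containing them. Their {\em
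generalized Hamming distance} $d(x_1,\dots,x_k)$ is the least dimension of a
subcube containing them. For $f=r,d$, let $A_{k-1}(n,f,m)$ be the largest
size of a code in which any $k$ distinct words satisfy $f\geq m$. These are
the codes that can be decoded with lists of size $k-1$ from $m-1$ errors if
$f=r$, and from $m-1$ erasures if $f=d$.

We fix a noise fraction $p$ and take $m=\lfloor pn\rfloor+1$. Logarithms are
in base $2$, $h$ is the binary entropy function, and
\begin{equation}\label{eta}
\eta:=h(p)\ \text{ if } f=r\ \ (0<p<1/2),\qquad
\eta:=p\ \text{ if } f=d\ \ (0<p<1).
\end{equation}
As $k$ grows, the best rate tends to the capacity $1-\eta$. A longstanding
problem is to find the list size required at rate $1-\eta-\gamma$ when
$\gamma$ is small. Random coding shows that $O(1/\gamma)$ is enough
\cite{ZP,El,Gu}, and random codes do no better \cite{GN}. The bounds of
Blinovsky \cite{Bli} for errors, and of Cohen, Litsyn and Z\'emor \cite{CLZ}
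for erasures, only force lists of size $\Omega(\log(1/\gamma))$; see also
\cite{GV,GN}. If the radius is replaced by the average radius, the order
$1/\gamma$ has recently been shown to be necessary \cite{Avg}. The same paper
records as open whether any power of $1/\gamma$ is necessary for the radius
itself.

For $k=2$, the standard way to improve on bounds of Elias type is Delsarte's
linear program \cite{Del}. It has also led to progress on the radius for
some list sizes and rates \cite{ABL,Pol}, but its variables only describe
pairs of words. Schrijver \cite{S} introduced semidefinite constraints on
triples. Bachoc and Z\'emor \cite{BZ} observed that these constraints apply
directly to $r$ and $d$ when $k=3$, improved the classical bounds for most of
the small lengths they computed, and called for the method to be developed
further. Its natural extension to any number of points is the Lasserre, or
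sum of squares, hierarchy \cite{Las,Lau,GMS}. The program of level $s$ has
one variable for each set of at most $2s$ words, and its value is exactly
$A_{k-1}(n,f,m)$ once $s\geq 2^n$. One may therefore hope that some level of
moderate size determines the order of the list size near capacity.

Our purpose is to show that no level $2^{o(n)}$ can prove more than a
polylogarithmic lower bound. We call {\em pseudo-code of level $s$} a feasible
solution of the program of level $s$; the definition is recalled in Section
\ref{hierarchy}. Let $a=a(p)$ be the least integer such that
\begin{equation}\label{a}
a\geq 2,\qquad a(1-\eta)\geq 1,\qquad\text{and, if $f=r$,}\quad
\big(4p(1-p)\big)^a\leq 1/4.
\end{equation}

\begin{theorem}\label{main}
Let $f=r$ or $f=d$, let $p$ and $\eta$ be as in \eqref{eta}, and let
$0<\gamma<1-\eta$. Put $\ell:=\lceil\log(8/\gamma)\rceil$, and let
\begin{equation*}
k\geq 320\,a^2\ell^3 .
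\end{equation*}
For all $n\geq n_0(p,\gamma)$ and all $1\leq s\leq 2^{\gamma n/(100a\ell)}$,
there is a pseudo-code of level $s$ for the parameters
$(n,k,f,\lfloor pn\rfloor+1)$, of exact size
$\lceil 2^{(1-\eta-\gamma)n}\rceil$.
\end{theorem}

Let $\SDP^s_{k-1}(n,f,m)$ denote the upper bound for $A_{k-1}(n,f,m)$ given
by level $s$. In terms of rates, the theorem reads as follows.

\begin{corollary}\label{rate}
For $f=r,d$, for fixed $p$ and $k\geq 2$, and for any levels $s=2^{o(n)}$,
\begin{equation*}
\liminf_{n\to\infty}\frac1n\log \SDP^{s}_{k-1}(n,f,\lfloor pn\rfloor+1)\geq
1-\eta-16\cdot 2^{-(k/(320a^2))^{1/3}}.
\end{equation*}
\end{corollary}

The random coding rate is $1-\eta-\Theta(1/k)$. So, for every large $k$, the
semidefinite bounds stay exponentially above the random coding bound, and
their distance to capacity decreases faster than any power of $k$. For
erasures, we also check that level $k$ does prove the logarithmic lower bound.
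The largest list size that subexponential levels can prove to be necessary
is then between the orders $\log(1/\gamma)$ and $\log^3(1/\gamma)$. The true
list size is not determined here.

The closest earlier result we know is Samorodnitsky's theorem \cite{Sam} that
Delsarte's program, for $k=2$, cannot reach the Gilbert--Varshamov bound. Our
method is different. We start from a random code, whose lists have size
$O(1/\gamma)$, and pretend to select a constant fraction of its words. The
selection is governed by parity equations which forbid the choice of $k$
words in one ball. Grigoriev \cite{Gr} and Schoenebeck \cite{Sch} showed that
low levels of the hierarchy regard an expanding system of parity equations as
solvable, and such systems are a usual source of integrality gaps (see
\cite{Tul}). The difficulty is that the lists of a random code are far from
expanding: they contain cliques, and exponentially many of them may share a
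large kernel. We show that every long list contains a short sublist of a
special kind, and that these sublists split into a bounded number of expanding
families. To select them we use closures defined by a submodular function, an
idea which comes from the work of Shelah and Spencer \cite{SS} and of
Hrushovski \cite{Hr}.

Section \ref{hierarchy} defines the hierarchy and proves the logarithmic
bound for erasures. Section \ref{balls} collects three entropy estimates, which
allow $r$ and $d$ to be treated together. Section \ref{random} introduces the
random code and its closures. Section \ref{clusters}, the main part of the
proof, constructs the expanding families. Section \ref{proof} builds the
pseudo-code, and Section \ref{scope} discusses the scope of the result.

\section{The semidefinite hierarchy for $r$ and $d$}\label{hierarchy}

We attach a variable $X_x$ to each $x\in H_n$. Let $\cP_j$ be the space of
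real polynomials of degree at most $j$ in these variables, modulo the
relations $X_x^2=X_x$. For $T\subset H_n$, let $X_T:=\prod_{x\in T}X_x$.

\begin{definition}
A pseudo-code of level $s$ for the parameters $(n,k,f,m)$ is a linear form
$\E$ on $\cP_{2s}$ such that:
\begin{enumerate}
\item $\E(1)=1$;
\item $\E(g^2)\geq 0$ for all $g\in\cP_s$;
\item $\E(X_T)=0$ if $|T|\leq 2s$ and $T$ contains $k$ distinct words with
$f(x_1,\dots,x_k)<m$.
\end{enumerate}
Its size is $\sum_x\E(X_x)$. It has exact size $M$ if moreover
$\E\big((\sum_xX_x-M)g\big)=0$ for all $g\in\cP_{2s-1}$. The largest size of a
pseudo-code of level $s$ is denoted by $\SDP^s_{k-1}(n,f,m)$.
\end{definition}

Evaluation at the characteristic vector of a code is a pseudo-code, so
$A_{k-1}(n,f,m)\leq\SDP^s_{k-1}(n,f,m)$. A pseudo-code of exact size $M$ also
defeats the stronger form of the method, in which $|C|=M$ is added as an axiom
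and one looks for a contradiction.

\begin{remark}
Averaging over $\Aut(H_n)$ preserves all these conditions, so nothing changes
if the variables are indexed by orbits. For $k=3$, the bound of \cite{BZ} is at
least the bound of level $3$. Indeed, after division by $\sum_x\E(X_x)$, its
semidefinite constraints are sums of inequalities $\E(X_zg^2)\geq 0$ and
$\E((1-X_z)g^2)\geq 0$ with $g$ linear. Its linear inequalities are sums of
inequalities $\E(X_xX_yX_z)\geq 0$ and $\E(X_xX_y(1-X_z))\geq 0$. Its objective
is $\E((\sum_x X_x)^2)/\E(\sum_x X_x)$, which is at least the size.
\end{remark}

The next statement is the Plotkin bound for $d$ combined with shortening
(see \cite{CLZ,BZ}). We only verify that its proof takes place inside the
hierarchy.

\begin{proposition}\label{plotkin}
For fixed $0<p<1$ and $k\geq 2$,
\begin{equation*}
\limsup_{n\to\infty}\frac1n\log\SDP^k_{k-1}(n,d,\lfloor pn\rfloor+1)\leq
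\max\Big(0,\ 1-\frac{p}{1-2^{1-k}}\Big).
\end{equation*}
In particular, level $k$ excludes a positive rate $1-p-\gamma$ whenever
$k<\log(2p/\gamma)$.
\end{proposition}

\begin{proof}
Let $p<p'<\min(1,p/(1-2^{1-k}))$, and let $\Gamma$ be a subcube of dimension
$m:=\lfloor p'n\rfloor\geq pn$. Put $N:=\sum_{x\in\Gamma}X_x$ and
$\mu_j:=\E(N^j)$. A free coordinate $i$ of $\Gamma$ splits $N$ as
$N_i^0+N_i^1$, and
\begin{equation*}
\sum_i\big((N_i^0)^k+(N_i^1)^k\big)=
\sum_{x_1,\dots,x_k\in\Gamma}\big(m-d(x_1,\dots,x_k)\big)X_{x_1}\cdots X_{x_k}.
\end{equation*}
We have $\E(X_T)\geq 0$ for $|T|\leq k$. Separating the tuples with a repeated
word, we see that $\E$ of the right side is at most
$(m-pn)\mu_k+m\binom k2\mu_{k-1}$. On the other hand,
\begin{equation*}
(N_i^0)^k+(N_i^1)^k=2^{1-k}\sum_{j\text{ even}}\binom kj N^{k-j}(N_i^0-N_i^1)^j,
\end{equation*}
and each term is a sum of squares because $N=\sum X_x^2$. So $\E$ of the left
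side is at least $m2^{1-k}\mu_k$. Hence $\mu_k\leq C\mu_{k-1}$, where
$C:=\binom k2/(p/p'-1+2^{1-k})$. The Cauchy--Schwarz inequality for the forms
$\E(gg')$ and $\E(Ngg')$ gives $\mu_j^2\leq\mu_{j-1}\mu_{j+1}$ for
$1\leq j<k$. Thus $\mu_1=0$ or $\mu_1\leq\mu_k/\mu_{k-1}\leq C$. Summing over
the translates of $\Gamma$ bounds the size by $C2^{n-m}$.
\end{proof}

\section{Entropy of the words of a ball}\label{balls}

From now on $f$, $p$, $\gamma$, $a$ and $\ell$ are as in Theorem \ref{main},
and
\begin{equation*}
\theta:=\eta+\gamma<1,\qquad t:=2a\ell,\qquad b:=160a^2\ell^2 .
\end{equation*}

For words $u_1,\dots,u_j$ of length $n$, we denote by $H(u_1,\dots,u_j)$ the
Shannon entropy of the column $(u_1(i),\dots,u_j(i))$, where $i$ is uniform in
$\{1,\dots,n\}$. The law of this column is the {\em joint type} of the words.
Conditional entropies are defined accordingly, and a set of words stands for
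the list of its elements. We recall from \cite{CK} that there are polynomially
many joint types when $j$ and the alphabets are fixed. Moreover, given
$u_1,\dots,u_{j-1}$ and a joint type, there are at most
$2^{nH(u_j|u_1,\dots,u_{j-1})}$ choices for $u_j$.

We introduce an alphabet $Z$ and probability distributions $W(\cdot|\alpha)$
on $\{0,1\}$, for $\alpha\in Z$. If $f=r$, then $Z:=\{0,1\}$ and
$W(\alpha|\alpha):=1-p$. If $f=d$, then $Z:=\{0,1,*\}$, $W(0|0)=W(1|1):=1$ and
$W(0|*):=1/2$. A {\em centre} is an element $z\in Z^n$, and its {\em ball} is
\begin{equation*}
B(z):=\Big\{x\in H_n:\ -\frac1n\sum_{i=1}^n\log W(x(i)|z(i))\leq\eta\Big\}.
\end{equation*}
The nonempty balls are the Hamming balls of radius $pn$ in the first case, and
the subcubes of dimension at most $pn$ in the second. So a set of words
satisfies $f\leq pn$ if and only if it lies in a ball. Clearly
$|B(z)|\leq 2^{\eta n}$. By \eqref{a}, for $\alpha\neq\beta$,
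\begin{equation}\label{bhat}
\omega(\alpha,\beta):=\sum_{x\in\{0,1\}}\sqrt{W(x|\alpha)W(x|\beta)}\leq 2^{-1/a}.
\end{equation}

Let $\delta(z,z')$ be the fraction of coordinates where two centres differ.
For a set $T$ of $t$ words, let $z_T$ be the centre whose $i$-th coordinate
maximizes $\prod_{x\in T}W(x(i)|\alpha)$, ties being broken by a fixed order
on $Z$. Note that $z_T(i)$ is a function of the $i$-th column of $T$.

\begin{proposition}\label{entropy}
The following hold:
\begin{enumerate}
\item If $\delta(z,z')\leq\rho$ and $\rho\geq\gamma$, then
$H(z|z')\leq\ell\rho$.
\item If $x\in B(z)\cap B(z')$, then $H(x|z,z')\leq\eta-\delta(z,z')/a$. In
particular $H(x|z)\leq\eta$.
\item Let $\sigma\geq\gamma$. If $T\subset B(z)$, $|T|=t$ and
$H(T|z)\geq(\eta-2\sigma)t$, then $\delta(z,z_T)\leq 5a\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\delta:=\delta(z,z')$. Fano's inequality gives
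$H(z|z')\leq h(\delta)+\delta\leq\delta\log(2e/\delta)$. The last function is
increasing on $(0,1]$, which settles the case $\rho\leq1$. If $\rho>1$ we use
$H(z)\leq\log 3\leq\ell$.

(ii) When $\omega(\alpha,\beta)>0$, the function
$W'(x|\alpha,\beta):=\sqrt{W(x|\alpha)W(x|\beta)}/\omega(\alpha,\beta)$ is a
probability distribution. The assumption implies that $\omega(z(i),z'(i))>0$
for all $i$. Entropy is at most cross-entropy, so
\begin{equation*}
H(x|z,z')\leq-\frac1n\sum_i\log W'(x(i)|z(i),z'(i))
\leq\eta+\frac1n\sum_i\log\omega(z(i),z'(i)).
\end{equation*}
We conclude with \eqref{bhat}.

(iii) Let $P$ be the joint type of $(z,T)$, and let
$P'(\alpha,x_1,\dots,x_t):=P(\alpha)\prod_jW(x_j|\alpha)$. Their relative
entropy satisfies
\begin{equation*}
D(P\|P')\leq t\eta-H(T|z)\leq 2\sigma t=4a\ell\sigma.
\end{equation*}
Let $R$ be the set of columns $(\alpha,x_1,\dots,x_t)$ on which the rule
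defining $z_T$ does not return $\alpha$. Then $P(R)=\delta(z,z_T)$. The
Bhattacharyya bound and \eqref{bhat} give
$P'(R)\leq 2\cdot2^{-t/a}=2^{1-2\ell}$. The variational formula for relative
entropy, applied to the function $\ell\mathbf 1_R$, yields
\begin{equation*}
\ell P(R)\leq D(P\|P')+\log\big(1+2^\ell P'(R)\big)
\leq 4a\ell\sigma+3\cdot2^{-\ell}\leq 5a\ell\sigma.\qedhere
\end{equation*}
\end{proof}

\section{A random code and its closures}\label{random}

We need the following constants, which do not depend on $n$:
\begin{equation*}
M_1:=\Big\lceil\frac{2(b+1)}{\gamma}\Big\rceil,\qquad
M_0:=\Big\lceil\frac{4M_1}{\gamma}\Big\rceil,\qquad
\Lambda:=\ell\,(2\cdot4^{M_1}+1),\qquad c:=\frac{\gamma}{16t}.
\end{equation*}
We put $M:=\lceil2^{(1-\theta)n}\rceil$, and we assume throughout that $n$ is
large in terms of $p$ and $\gamma$.

\subsection{The random code.}

\begin{proposition}\label{ambient}
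There is a set $\Omega\subset H_n$, partitioned into $M$ blocks of $2^\Lambda$
words, with the following properties:
\begin{enumerate}
\item If $Y\subset\Omega$ and $|Y|\leq M_0$, then $H(Y)\geq\theta|Y|-1$.
\item Let $u_1,\dots,u_m\in\{0,1,*\}^n$, with $1\leq m\leq2^{cn}$, and assume
that $v\geq m/2$ of these terms are distinct elements of $\Omega$. For each
$j$, let $U_j$ be a set of at most $2t$ of the terms preceding $u_j$. Then
\begin{equation*}
\sum_{j=1}^mH(u_j|U_j)\geq(\eta+\gamma/2)v.
\end{equation*}
\item If $U\subset\Omega$ is covered by $q$ balls, with $1\leq q\leq2^{cn}$,
then $U$ meets at least $|U|-4aq$ blocks.
\end{enumerate}
\end{proposition}

\begin{proof}
We draw $2M$ blocks of $2^\Lambda$ independent uniform words. The probability
that $v$ prescribed distinct words are all drawn is at most
$(2^{\Lambda+1}M2^{-n})^v\leq(2^{\Lambda+2}2^{-\theta n})^v$. We show that each
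property fails with probability $o(1)$.

(i) For $v\leq M_0$, there are at most $n^{O(1)}2^{n(\theta v-1)}$ lists of $v$
words with entropy less than $\theta v-1$. The union bound applies.

(ii) We fix $v$ and $m\leq2v$. For each $j$ we choose whether $u_j$ is one of
the $v$ distinguished terms, the positions of the terms of $U_j$, and the joint
type of $(U_j,u_j)$. The number of choices is at most
\begin{equation*}
\big((m+1)^{2t}n^{O(1)}\big)^m\leq 2^{v(\gamma n/4+O(\log n))}.
\end{equation*}
If these choices violate the inequality, then at most
$2^{n(\eta+\gamma/2)v}$ sequences agree with them. The probability of a
violation is therefore at most
$\sum_{v\geq1}2v\,2^{-v(\gamma n/4-O(\log n))}=o(1)$.

(iii) If the property fails, then for some $j\geq1$ there are $j+4aq$ of the
drawn words which lie in $j$ blocks and in the union of $q$ balls. A uniform
word lies in a given union of $q$ balls with probability at most
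$\pi:=2^{-(1-\eta-c)n}$. So the probability of failure for this $q$ is at most
\begin{equation*}
3^{nq}\sum_{j\geq1}\big(2M\,2^{2^\Lambda}\pi\big)^j\pi^{4aq}.
\end{equation*}
Since $c<\gamma$, the sum of the $j$-th powers is at most $1$. Since
$c\leq(1-\eta)/2$ and $a(1-\eta)\geq1$, we have $\pi^{4a}\leq4^{-n}$. It remains
to sum $(3/4)^{nq}$ over $q$.

Finally, the expected fraction of blocks containing a word that is drawn twice
is $o(1)$. Hence there is an outcome in which the three properties hold and
at least $M$ blocks contain no such word. We keep $M$ of these blocks.
\end{proof}

\subsection{Closures.}

We fix $\Omega$, and we call $Y\subset\Omega$ {\em small} if $|Y|\leq M_0$. For
a centre $z$ and for $\sigma\geq\gamma$, the functions
\begin{equation*}
\Phi_{z,\sigma}(Y):=H(Y|z)-(\theta-\sigma)|Y|,\qquad
\Psi(Y):=H(Y)-(\theta-\gamma/2)|Y|
\end{equation*}
are submodular. Since $H(z)\leq2$, Proposition \ref{ambient} (i) shows that, on
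small sets,
\begin{equation}\label{growth}
\Phi_{z,\sigma}(Y)\geq\gamma|Y|-3,\qquad \Psi(Y)\geq\gamma|Y|/2-1.
\end{equation}
Moreover $\Phi_{z,\sigma}(\emptyset)=0$ and $\Psi(T)\leq|T|$. Thus a set which
minimizes $\Phi_{z,\sigma}$ among small sets has at most $M_1$ elements. The
same is true of a set which minimizes $\Psi$ among the small sets containing a
given $T$, if $|T|\leq b$. In both problems the union of two minimizers is
small, so by submodularity it is again a minimizer. This justifies:

\begin{definition}
We denote by $K_\sigma(z)$ the largest minimizer of $\Phi_{z,\sigma}$ among
small sets. For $T\subset\Omega$ with $|T|\leq b$, we denote by $\cl(T)$ the
largest minimizer of $\Psi$ among the small sets containing $T$. Both sets have
at most $M_1$ elements.
\end{definition}

\begin{proposition}\label{closure}
These sets have the properties:
\begin{enumerate}
\item $\Omega\cap B(z)\subset K_\gamma(z)$, and $K_\sigma(z)=\emptyset$ for
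$\sigma\geq1$.
\item If $T\subset\Omega\cap B(z)$ has $t$ elements and is disjoint from
$K_{2\sigma}(z)$, then $\delta(z,z_T)\leq5a\sigma$.
\item If $Y\subset\Omega$ and $\Psi(Y\cup K_\sigma(z))\geq\Psi(Y)$, then
$|K_\sigma(z)\setminus Y|\leq 2H(z|Y)/\sigma$.
\item If $V\subset\Omega$ is disjoint from $\cl(T)$ and
$1\leq|V|\leq2M_1/\gamma$, then $H(V|\cl(T))>\eta|V|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Adding a word $x\in B(z)$ to a set changes $\Phi_{z,\gamma}$ by at most
$H(x|z)-\eta\leq0$. So $x$ belongs to the largest minimizer. If
$\sigma\geq1>\theta$, then $\Phi_{z,\sigma}$ is positive on nonempty sets.

(ii) Let $K:=K_{2\sigma}(z)$. The set $K\cup T$ is small, so
$\Phi_{z,2\sigma}(K\cup T)\geq\Phi_{z,2\sigma}(K)$. Hence
$H(T|z)\geq H(T|z,K)\geq(\theta-2\sigma)t$, and Proposition \ref{entropy} (iii)
applies.

(iii) Let $K:=K_\sigma(z)$. From $\Phi_{z,\sigma}(K)\leq\Phi_{z,\sigma}(K\cap Y)$
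we get
\begin{equation*}
H(K\setminus Y|Y)\leq H(z|Y)+H(K\setminus Y|z,K\cap Y)
\leq H(z|Y)+(\theta-\sigma)|K\setminus Y|.
\end{equation*}
Therefore
$0\leq\Psi(Y\cup K)-\Psi(Y)\leq H(z|Y)-(\sigma-\gamma/2)|K\setminus Y|$, and
$\sigma-\gamma/2\geq\sigma/2$.

(iv) The set $\cl(T)\cup V$ is small, so
$H(V|\cl(T))\geq(\theta-\gamma/2)|V|>\eta|V|$.
\end{proof}

\section{Clusters and their expansion}\label{clusters}

\subsection{Clusters.}

We call {\em depths} the $\ell$ numbers
$\gamma,2\gamma,\dots,2^{\ell-1}\gamma$.

\begin{definition}
A cluster of depth $\sigma$ is a set $A\subset\Omega$ of $b$ words such that:
\begin{enumerate}
\item $A\subset B(z)\cap\big(K_\sigma(z)\setminus K_{2\sigma}(z)\big)$ for some
centre $z$;
\item $A\subset\cl(T)$ for every subset $T\subset A$ with $t$ elements.
\end{enumerate}
\end{definition}

If a set is a cluster of several depths, we regard these as different
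clusters. For each cluster $A$ we fix a centre $z^A$ as in (i). By Proposition
\ref{closure} (ii), any $t$ words of a cluster locate its centre:
\begin{equation}\label{locate}
\delta(z^A,z_T)\leq\varepsilon_\sigma:=5a\sigma\qquad
\text{for all } T\subset A,\ |T|=t.
\end{equation}

\begin{proposition}\label{exists}
Every set of at least $2b\ell$ words of $\Omega$ that lies in a ball contains a
cluster.
\end{proposition}

\begin{proof}
Let $B(z)$ be the ball. Since $2^\ell\gamma\geq1$, Proposition \ref{closure} (i)
shows that each of the words lies in $K_\sigma(z)\setminus K_{2\sigma}(z)$ for
some depth $\sigma$. So there is a set $A'$ of $2b$ of the words with the same
$\sigma$.

Let $Y$ minimize $\Psi$ among the small sets that contain at least $t$ words of
$A'$. Then $\Psi(Y)\leq t$, so $|Y|\leq M_1$ by \eqref{growth}. The set
$Y\cup K_\sigma(z)$ is small, hence $\Psi(Y\cup K_\sigma(z))\geq\Psi(Y)$.
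Applying Propositions \ref{closure} (ii) and \ref{entropy} (i) to $t$ words of
$Y\cap A'$, we obtain $H(z|Y)\leq\ell\varepsilon_\sigma$. By Proposition
\ref{closure} (iii),
\begin{equation*}
|A'\setminus Y|\leq2\ell\varepsilon_\sigma/\sigma=10a\ell\leq b.
\end{equation*}
We take for $A$ any $b$ words of $A'\cap Y$. If $T\subset A$ and $|T|=t$, then
every small set containing $T$ was a candidate for $Y$. So $Y$ minimizes $\Psi$
among these sets, and $A\subset Y\subset\cl(T)$.
\end{proof}

\subsection{Colouring the clusters.}

Let $\rho_\sigma:=4a\ell\varepsilon_\sigma=20a^2\ell\sigma$.

\begin{proposition}\label{colour}
The clusters can be coloured with $\Lambda$ colours so that any two distinct
clusters $A,A'$ of the same colour have the same depth $\sigma$ and satisfy:
\begin{enumerate}
\item $|A'\cap\cl(A)|<t$;
\item $\delta(z^A,z^{A'})>\rho_\sigma$.
\end{enumerate}
\end{proposition}

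\begin{proof}
We use a separate set of colours for each depth $\sigma$. Among the clusters of
this depth, we draw an arc from $A$ to $A'\neq A$ if $|A'\cap\cl(A)|\geq t$. In
this case $A'\subset\cl(T)$ for some subset $T\subset\cl(A)$ with $t$ elements.
Closures have at most $M_1$ elements, so at most $4^{M_1}$ arcs leave $A$.
Every subgraph then has a vertex with at most $2\cdot4^{M_1}$ neighbours, and
there is a proper colouring with $2\cdot4^{M_1}+1$ colours. This gives (i).

Suppose that $\delta(z^A,z^{A'})\leq\rho_\sigma$, and let $Y:=\cl(A)$. By
\eqref{locate}, $t$ words of $A$ locate $z^{A'}$ within
$\varepsilon_\sigma+\rho_\sigma\leq2\rho_\sigma$, so
$H(z^{A'}|Y)\leq2\ell\rho_\sigma$. The set $Y\cup K_\sigma(z^{A'})$ is small and
contains $A$, so Proposition \ref{closure} (iii) applies. It gives
\begin{equation*}
|A'\setminus Y|\leq4\ell\rho_\sigma/\sigma=80a^2\ell^2\leq b-t,
\end{equation*}
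which contradicts (i).
\end{proof}

\subsection{Expansion.}

\begin{proposition}\label{expansion}
The union of $q\leq2^{cn/2}$ distinct clusters of the same colour has at least
$7bq/8$ elements.
\end{proposition}

The idea is that a word shared by two clusters lies in two distant balls, and
so has a short description. If many words are shared, these savings exceed the
cost of describing the centres.

\begin{proof}
Let $\cF$ be a family of $q$ clusters for which the statement fails, let
$\sigma$ be their depth, and let $\varepsilon:=\varepsilon_\sigma$. By the
distance between two clusters we mean the distance $\delta$ between their
centres. We put $b_0:=40a\ell$, so that $b\geq8\ell b_0$ and $b_0\geq2t$.

\smallskip
\noindent{\em Step 1: choice of a scale.}
For a word $x$ in the union of $\cF$, let $\cN_0(x)$ be the set of clusters of
$\cF$ that contain $x$. Their mutual distances exceed $\rho_\sigma$. For
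$0\leq j<\ell$, let $\cN_{j+1}(x)$ be a maximal subset of $\cN_j(x)$ whose mutual
distances exceed $2^{j+1}\rho_\sigma$. We assign each element of $\cN_j(x)$ to
an element of $\cN_{j+1}(x)$ at distance at most $2^{j+1}\rho_\sigma$; the
elements of $\cN_{j+1}(x)$ are assigned to themselves. This partitions
$\cN_j(x)$ into $|\cN_{j+1}(x)|$ parts, which we call the {\em $j$-groups} of
$x$. For $\cG\subset\cF$, let
\begin{equation*}
w_j(\cG):=\sum_x\ \sum_{G\text{ a $j$-group of }x}\max\big(|G\cap\cG|-1,\,0\big).
\end{equation*}
Since $2^\ell\rho_\sigma\geq1$, each $\cN_\ell(x)$ has one element. Therefore
\begin{equation*}
\sum_{j=0}^{\ell-1}w_j(\cF)=\sum_x\big(|\cN_0(x)|-1\big)
=bq-\Big|\bigcup_{A\in\cF}A\Big|>bq/8\geq\ell b_0q.
\end{equation*}
We fix $j$ such that $w_j(\cF)>b_0q$, and we put $\rho:=2^j\rho_\sigma$.

Let $\cG\subset\cF$ be minimal with $w_j(\cG)>b_0|\cG|$. We say that a word $x$
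is {\em active} for $A\in\cG$ if $A$ lies in a $j$-group of $x$ together with
another member of $\cG$. Removing $A$ from $\cG$ decreases $w_j$ by the number
of words that are active for $A$. By minimality, this number exceeds $b_0$.

We join two members of $\cG$ if they lie in a common $j$-group of some word;
their distance is then at most $4\rho$. Let $\cA=\{A_0,A_1,\dots\}$ be a
connected component of this graph, ordered so that each cluster after $A_0$ is
joined to an earlier one. To sum up:
\begin{itemize}
\item[(a)] each cluster of $\cA$ has more than $b_0$ active words;
\item[(b)] a word that is active for a cluster of $\cA$ is active for at least
two of them, and the clusters for which it is active have mutual distances
greater than $\rho$;
\item[(c)] each cluster after $A_0$ is within distance $4\rho$ of an earlier one.
\end{itemize}
Let $K:=\cl(A_0)$, and let $V$ be the set of words outside $K$ that are active
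for some cluster of $\cA$. The cluster $A_1$ exists by (a) and (b), and it has
fewer than $t$ words in $K$ by Proposition \ref{colour} (i). So $V$ is not
empty.

\smallskip
\noindent{\em Step 2: a short description of $V$.}
We write down a sequence of words and centres, beginning with the words of
$K$. We then treat the clusters of $\cA$ in order. Each cluster $A$ receives an
estimate $\tilde z^A$ with $\delta(z^A,\tilde z^A)\leq\varepsilon$, which is a
coordinatewise function of at most $t$ terms of the sequence.

If a set $T$ of $t$ words of $A$ has already been written, we put
$\tilde z^A:=z_T$ and use \eqref{locate}. This is the case for $A_0$. Otherwise
we say that $A$ is {\em paid}; we write down $z^A$ and put $\tilde z^A:=z^A$. If
$A'$ is an earlier cluster as in (c), Proposition \ref{entropy} (i) bounds the
cost of this term by
\begin{equation}\label{cost1}
H(z^A|\tilde z^{A'})\leq\ell(4\rho+\varepsilon)\leq5\ell\rho.
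\end{equation}
In both cases, we next write down every word $x$, not yet written, that is
active both for $A$ and for some earlier cluster $A'$. By (b) and Proposition
\ref{entropy} (i) and (ii), its cost is
\begin{equation}\label{cost2}
\begin{split}
H(x|\tilde z^A,\tilde z^{A'})
&\leq H(z^A|\tilde z^A)+H(z^{A'}|\tilde z^{A'})+H(x|z^A,z^{A'})\\
&\leq2\ell\varepsilon+\eta-\frac\rho a\leq\eta-\frac{\rho}{2a},
\end{split}
\end{equation}
because $\rho\geq\rho_\sigma=4a\ell\varepsilon$.

By (b), the words written after those of $K$ are exactly the words of $V$. When
the turn of a paid cluster comes, more than $b_0-t\geq b_0/2$ of its active
words are still unwritten. A word of $V$ is unwritten at the beginning of the
turn of only two clusters for which it is active. So there are at most
$4|V|/b_0$ paid clusters. By \eqref{cost1} and \eqref{cost2}, the total cost of
the terms that follow $K$ is at most
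\begin{equation}\label{total}
\frac{4|V|}{b_0}\cdot5\ell\rho+|V|\Big(\eta-\frac\rho{2a}\Big)=\eta|V|.
\end{equation}

\smallskip
\noindent{\em Step 3: the contradiction.}
The sequence contains $v:=|K|+|V|$ distinct words of $\Omega$, and its length is
at most $2v\leq2(M_1+bq)\leq2^{cn}$. The cost of each term after $K$ is an upper
bound for its entropy conditioned on at most $2t$ earlier terms. Each word of
$K$ has entropy at most $1$. Hence Proposition \ref{ambient} (ii) and
\eqref{total} give
\begin{equation*}
(\eta+\gamma/2)(|K|+|V|)\leq|K|+\eta|V|.
\end{equation*}
It follows that $|V|\leq2M_1/\gamma$, so $H(V|K)>\eta|V|$ by Proposition
\ref{closure} (iv). But the chain rule and \eqref{total} give
$H(V|K)\leq\eta|V|$.
\end{proof}

\section{The pseudo-code}\label{proof}

\subsection{Parity equations.}

The following lemma is due to Grigoriev \cite{Gr} and Schoenebeck \cite{Sch}.
We include its short proof. For a finite set $I$ and for $v\in\F_2^I$, let $|v|$
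be the Hamming weight of $v$, and let $\chi_v(u):=(-1)^{v\cdot u}$. The {\em
degree} of a real function on $\F_2^I$ is the largest weight occurring in its
expansion in the characters $\chi_v$.

\begin{lemma}\label{xor}
Let $S>0$, and let $v_e\cdot u=\beta_e$ be a finite family of equations in
$u\in\F_2^I$. Assume that $|\sum_{e\in\cE}v_e|\geq|\cE|$ for every set $\cE$ of
at most $S$ equations, and that $S\geq3$. Then there is a linear form $\Et$ on
the functions of degree at most $S/3$ such that:
\begin{enumerate}
\item $\Et(1)=1$, and $\Et(g^2)\geq0$ if $g$ has degree at most $S/6$;
\item $\Et(g\chi_{v_e})=(-1)^{\beta_e}\Et(g)$ if $g$ and $g\chi_{v_e}$ have degree
at most $S/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We say that a vector $v$ of weight at most $S/3$ is {\em derived} if
$v=\sum_{e\in\cE}v_e$ with $|\cE|\leq S$. The assumption then forces
$|\cE|\leq S/3$. The set $\cE$ is unique, since the symmetric difference of two
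such sets has at most $S$ elements and sum zero. We put
$\Et(\chi_v):=\prod_{e\in\cE}(-1)^{\beta_e}$ if $v$ is derived, and
$\Et(\chi_v):=0$ otherwise.

If $v$ and $v'$ are derived and $|v+v'|\leq S/3$, then taking the symmetric
difference shows that $v+v'$ is derived, with
$\Et(\chi_{v+v'})=\Et(\chi_v)\Et(\chi_{v'})$. In the same way, if $v$ and $v+v_e$
have weight at most $S/3$, then one is derived if and only if the other is,
and (ii) follows.

On the vectors of weight at most $S/6$, the relation ``$v+v'$ is derived'' is
therefore an equivalence. The matrix $(\Et(\chi_v\chi_{v'}))$ vanishes between
different classes. On the class of $v_0$ its entries are
$\Et(\chi_{v+v_0})\Et(\chi_{v'+v_0})$. So it is positive semidefinite.
\end{proof}

\subsection{Proof of Theorem \ref{main}.}

We label the $2^\Lambda$ words of each block of $\Omega$ with the elements of
$\F_2^\Lambda$. For $x\in\Omega$, let $i(x)$ be its block and let
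$\lambda(x)\in\F_2^\Lambda$ be its label. We introduce one unknown
$u_i\in\F_2^\Lambda$ for each block $i$, and we think of $u_i$ as the label of
the word selected in this block. Thus $I$ is the set of pairs formed by a block
and a colour. For $x\in\Omega$, let $\xi_x$ be the characteristic function of
the condition $u_{i(x)}=\lambda(x)$. For $x\notin\Omega$, let $\xi_x:=0$. These
functions have degree at most $\Lambda$, and
\begin{equation}\label{size}
\xi_x^2=\xi_x,\qquad\sum_{x\in H_n}\xi_x=M.
\end{equation}

To a cluster $A$ of colour $j\in\{1,\dots,\Lambda\}$ we attach the equation
\begin{equation}\label{parity}
\sum_{x\in A}u_{i(x)}(j)=1+\sum_{x\in A}\lambda(x)(j),
\end{equation}
which we write $v_A\cdot u=\beta_A$. It is violated when all the words of $A$
are selected.

Let us check the assumption of Lemma \ref{xor} with $S:=2^{cn/2}$. Consider
$q\leq S$ clusters of the same colour. Their union is covered by $q$ balls. By
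Propositions \ref{expansion} and \ref{ambient} (iii), it meets at least
$7bq/8-4aq\geq3bq/4$ blocks. The left sides of the $q$ equations
\eqref{parity} have $bq$ terms in total. Hence at least
$2\cdot3bq/4-bq=bq/2$ unknowns occur exactly once, and the sum of the vectors
$v_A$ has weight at least $bq/2\geq q$. Equations of different colours have no
unknown in common, so the assumption holds for all sets of at most $S$
equations.

Let $\Et$ be given by the lemma. We have $c/2=\gamma/(64a\ell)$. So, for $n$
large, every $s\leq2^{\gamma n/(100a\ell)}$ satisfies $2s\Lambda\leq S/3$. For
$g\in\cP_{2s}$ we put
\begin{equation*}
\E(g):=\Et\big(g((\xi_x)_{x\in H_n})\big).
\end{equation*}
By \eqref{size}, this form is well defined and satisfies the condition of exact
size $M$. By Lemma \ref{xor} (i), $\E(1)=1$ and $\E(g^2)\geq0$ for $g\in\cP_s$.

It remains to consider a set $T$ with $|T|\leq2s$ that contains $k$ distinct
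words with $f\leq pn$. Let $\xi_T:=\prod_{x\in T}\xi_x$. If $T\not\subset\Omega$,
then $\xi_T=0$. Otherwise, since $k\geq320a^2\ell^3=2b\ell$, Proposition
\ref{exists} provides a cluster $A\subset T$. Its equation is violated wherever
$\xi_T\neq0$, so
\begin{equation*}
\xi_T\,\chi_{v_A}=-(-1)^{\beta_A}\xi_T.
\end{equation*}
Both sides have degree at most $2s\Lambda\leq S/3$. Lemma \ref{xor} (ii) now
gives $\Et(\xi_T)=-\Et(\xi_T)$, that is, $\E(X_T)=0$. Thus $\E$ is the required
pseudo-code. \qed

\subsection{Proof of Corollary \ref{rate}.}

Let $\kappa:=(k/(320a^2))^{1/3}$. A single word is a code, so we may assume that
$2^{4-\kappa}<1-\eta$. We apply Theorem \ref{main} with
$\gamma:=2^{3-\lfloor\kappa\rfloor}\leq2^{4-\kappa}$, for which
$\ell=\lfloor\kappa\rfloor$. \qed

\section{Scope of the result}\label{scope}

For each $p$ and all large $k$, Corollary \ref{rate} leaves two possibilities.
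Either there are codes that exceed the random coding rate, or every
subexponential level of the hierarchy overestimates $A_{k-1}(n,f,m)$ by an
exponential factor. We do not know which one holds. The construction gives no
code, because the equations \eqref{parity} need not have a solution.

The theorem has no content for small $k$. In particular it does not limit the
improvements obtained in \cite{BZ} for $k=3$. It does not apply to the average
radius, since a list of small average radius need not lie in a ball of that
radius. Nor does it apply to programs that assume the code to be linear, such as
those of \cite{CJJ}.

One factor $\ell$ in the bound on $k$ comes from the choice of a depth in
Proposition \ref{exists}. The other two come from the size of a cluster, which
is dictated by Propositions \ref{colour} and \ref{expansion}. We do not know
whether the exponent $3$ is best possible.

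\end{document}
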